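# Causal discovery for linear cyclic models when experiments can destabilize the system

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal model over $N$ variables, with feedback and latent confounders, can be identified from $O(\log N)$ experiments, provided that every manipulated system reaches equilibrium. We ask what happens when only the unmanipulated system is known to do so, and an unstable experiment simply fails. Suppose that the direct effects are at most $\beta$ in absolute value and that their matrix has spectral norm at most $K$. Put $g=\lceil 1/\beta\rceil+1$. For $K\le 1$ no experiment fails. For every fixed $K>1$ we show that (i) $O(\log N)$ stable experiments that identify the model always exist, but (ii) an experimenter who does not know the model needs $\Theta(N^{1/g})$ experiments with randomized choices and $\Theta(N)$ with deterministic ones, and (iii) for any budget $M$ between these two orders, the least expected number of failures is $\Theta(N/M^{g-1})$. The exponent thus depends only on the bound on a single direct effect. One procedure attains it without knowing $\beta$ or $K$.

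## 1 Introduction

Interventions are useful in causal discovery because they cut edges. In a system with feedback, some of those edges may be what keeps the system at equilibrium. If a regulator is placed under experimental control, the variables that it held in check may diverge. An experimenter who is still trying to learn the graph does not know which variables are the regulators. This paper determines what that ignorance costs.

We work in the setting of Eberhardt et al. (2010) and Hyttinen et al. (2010). The observed variables, indexed by $V=\{1,\dots,N\}$, satisfy

$$\mathbf x:=\mathbf B\mathbf x+\mathbf e. \tag{1}$$

The matrix $\mathbf B=(b_{ij})$ of direct effects has zero diagonal. The disturbances have mean zero and a positive definite covariance $\boldsymbol\Sigma_{\mathbf e}$, whose off-diagonal entries represent confounding.

We name an experiment by its set $U$ of passively observed variables. The variables in $J=V\setminus U$ are randomized independently with unit variance, and those in $U$ keep their equations. The experiment is *stable* if the principal submatrix $\mathbf B_{UU}$ has spectral radius $\rho(\mathbf B_{UU})<1$.

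A collection of experiments satisfies the *pair condition* if, for all $i\ne j$, one of them has $i\in J$ and $j\in U$. This condition characterizes the identifiability of $\mathbf B$ (Hyttinen et al., 2010), and about $\log_2N$ experiments can satisfy it (Hyttinen et al., 2013). The first footnote of Hyttinen et al. (2010) records an assumption behind these results: all $2^N$ experiments are stable. Later work keeps assumptions of this kind. Hyttinen et al. (2012) require every $\mathbf I-\mathbf B_{UU}$ to be invertible, and Hütter and Rigollet (2019) require the spectral norm $\|\mathbf B\|$ to be less than one.

We assume stability only for $U=V$, the system that we have seen running. A stable experiment returns the exact covariance matrix of $\mathbf x$. An unstable experiment *fails*, and returns only that fact. Experiments with $|U|=1$ never fail, so $N+1$ experiments, counting passive observation, always suffice.

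Section 3 shows that some restriction on the size of $\mathbf B$ is needed for shorter stable designs to exist. We therefore consider the class $\mathcal M(N,\beta,K)$ of models with

$$\rho(\mathbf B)<1,\qquad \max_{i,j}|b_{ij}|\le\beta,\qquad \|\mathbf B\|\le K .$$

It contains dense models as well as sparse ones. For instance, if each variable has at most $d$ parents and $d$ children, the norm bound holds with $K=d\beta$.

A procedure may choose its experiments adaptively and at random. We call it *valid* if, for each model in the class, it outputs $(\mathbf B,\boldsymbol\Sigma_{\mathbf e})$ with probability at least $2/3$. It has *cost* $(M,F)$ if, for each model, it performs at most $M$ experiments and suffers at most $F$ failures in expectation. Throughout, $\beta>0$ and $K$ are fixed, constants may depend on them, and

$$g=\lceil 1/\beta\rceil+1 .$$

This is the smallest number of variables that can form an unstable system with coefficients bounded by $\beta$.

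Three questions arise. Does a short sequence of stable experiments satisfying the pair condition exist? How many experiments are needed when the model is unknown? And how many failures must be accepted along the way? For every $K>1$ we obtain the following numbers of experiments, all tight up to constant factors. The last column includes $\beta=0.8$, the largest coefficient in the simulations of Hyttinen et al. (2010).

| Task | General $\beta$ | $\beta\ge1$ | $\frac12\le\beta<1$ |
|---|---|---|---|
| Satisfy the pair condition stably, knowing $\mathbf B$ | $\log N$ | $\log N$ | $\log N$ |
| Identify the model | $N^{1/g}$ | $N^{1/2}$ | $N^{1/3}$ |
| Identify it with no failure, with probability $2/3$ | $N^{1/(g-1)}$ | $N$ | $N^{1/2}$ |
| Identify it deterministically | $N$ | $N$ | $N$ |

Section 2 describes the information in a stable experiment, and Section 3 answers the first question. Section 4 bounds the risk of a random experiment, which leads to the procedure of Section 5. Section 6 proves the matching lower bounds, and Section 7 extends them to faithful models. Section 8 concludes and discusses related work.

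## 2 Information in a stable experiment

Let $\mathbf A=\mathbf I-\mathbf B$, which is invertible, and let $\boldsymbol\Sigma=\mathbf A^{-1}\boldsymbol\Sigma_{\mathbf e}\mathbf A^{-T}$ be the passive covariance. Write $W(U)$ for the span of the rows of $\mathbf A$ indexed by $U$.

The following lemma restates Lemma 1 of Hyttinen et al. (2010) and the sufficiency of the pair condition. We give a proof that assumes nothing about experiments that are not performed.

**Lemma 1.** *(a) The result of a stable experiment $U$ determines $W(U)$, and is determined by $W(U)$ and $\boldsymbol\Sigma$. (b) If $U_1,\dots,U_r$ are stable and $U_1\cap\dots\cap U_r=\{j\}$, their results determine row $j$ of $\mathbf B$.*

*Proof.* Let $\mathbf Z=\mathbf A_{UU}^{-1}\mathbf A_{UV}$. This is the unique matrix with row space $W(U)$ whose columns in $U$ form the identity. Let $\mathbf Z_J$ consist of its remaining columns. At equilibrium,

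$$\mathbf x_U=-\mathbf Z_J\mathbf x_J+\mathbf A_{UU}^{-1}\mathbf e_U .$$

Hence $\operatorname{Cov}(\mathbf x_U,\mathbf x_J)=-\mathbf Z_J$ and $\operatorname{Cov}(\mathbf x_U)=\mathbf Z_J\mathbf Z_J^T+\mathbf Z\boldsymbol\Sigma\mathbf Z^T$, which proves (a).

The rows of $\mathbf A$ are linearly independent, so $\bigcap_m W(U_m)$ is the line spanned by row $j$. The normalization $\mathbf A_{jj}=1$ fixes the row. ∎

Once $\mathbf B$ is known, one passive observation gives $\boldsymbol\Sigma_{\mathbf e}=\mathbf A\boldsymbol\Sigma\mathbf A^T$.

## 3 Existence of stable designs

Suppose first that $\mathbf B$ is known when the experiments are chosen. We use the paving theorem of Marcus et al. (2015), in the quantitative form of Ravichandran and Srivastava (2017): for $0<\epsilon<1$, the indices of any zero-diagonal matrix $\mathbf B$ can be partitioned into $O(\epsilon^{-2})$ sets $X$ with $\|\mathbf B_{XX}\|\le\epsilon\|\mathbf B\|$.

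**Proposition 1.** *Let $\rho(\mathbf B)<1$ and $N\ge3$.*

*(a) If $\|\mathbf B\|\le1$, every experiment is stable.*

*(b) If $\|\mathbf B\|\le K$, with $K\geq 1$, then $O(K^2\log N)$ stable experiments satisfy the pair condition.*

*(c) There is such a $\mathbf B$, of large norm, whose only stable experiments are $U=V$ and those with $|U|\le1$.*

*Proof.* (a) Suppose that $\mathbf B_{UU}\mathbf v=\lambda\mathbf v$ with $\mathbf v\neq \mathbf 0$ and $|\lambda|\ge1$, and extend $\mathbf v$ by zeros. Since $\|\mathbf B\mathbf v\|\le\|\mathbf v\|$, the vector $\mathbf B\mathbf v$ vanishes on $J$. Then $\lambda$ is an eigenvalue of $\mathbf B$, a contradiction.

(b) Pave with $\epsilon=1/(2K)$. Every subset of a part is stable. For each part, each binary digit position and each value of that digit, take as $U$ the members of the part whose index has that digit value. The sets containing $j$ intersect in $\{j\}$.

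(c) Choose distinct nonzero reals $z_1,\dots,z_{N-1}$ with sum zero, and put $z_N=0$. Let $\omega_i=1$ for $i<N$ and $\omega_N=1-N$. Define $b_{ij}=\omega_j(z_i-z_j)$.

The matrix $\mathbf B_{UU}$ has rank at most two. Its nonzero eigenvalues are the nonzero solutions of $\lambda^2=m_1^2-m_0m_2$, where $m_k=\sum_{i\in U}\omega_iz_i^k$. For $U=V$ we have $m_0=m_1=0$, so $\mathbf B$ is nilpotent.

Now let $2\le|U|<N$. If $N\notin U$, then $m_1^2<m_0m_2$ by the Cauchy–Schwarz inequality. If $N\in U$, then $m_0<0<m_2$. In both cases $\rho(\mathbf B_{UU})>0$, so a large multiple of $\mathbf B$ has the required property. ∎

The pair condition always needs $\log_2N$ experiments, since different variables must be intervened on in different subsets of them. Thus for fixed $K$, instability costs an informed experimenter only a constant factor.

## 4 Stability of a random experiment

Without knowledge of $\mathbf B$ we choose $U$ at random. A fixed set of $g$ variables is entirely passive with probability $\delta^g$ if each variable is passive with probability $\delta$. We show that the total risk of failure is no greater than that posed by $O(N)$ such sets, even when there are many weak edges.

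For the weak edges we use Propositions 6–8 of Tropp (2008), combined as in Section 4 of that paper. Let $\mathbf S$ be an $n\times n$ matrix with zero diagonal, with entries bounded by $\theta$, and with rows and columns of Euclidean norm at most $\kappa$. Let $U$ contain each index independently with probability $\delta$. Then, for $p\ge2\ln n\ge4$,

$$\big(E\|\mathbf S_{UU}\|^p\big)^{1/p}\le180\big(p\theta+\kappa\sqrt{\delta p}+\delta\|\mathbf S\|\big). \tag{2}$$

We also use the fact that a matrix whose absolute row and column sums are at most $a$ has norm at most $a$.

**Lemma 2.** *There is a constant $C_0=C_0(\beta,K)$ with the following property. Let $\mathbf B$ be an $n\times n$ matrix with zero diagonal, entries bounded by $\beta$, and $\|\mathbf B\|\le K$. If $U$ contains each index independently with probability $\delta\ge1/n$, then*

$$P\big(\|\mathbf B_{UU}\|\ge1\big)\le C_0\,n\delta^g .$$

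*Proof.* We may assume $\delta\le n^{-1/g}$, as the claim is otherwise trivial. Since $n\delta^g\ge n^{1-g}$, we may also assume that $n$ is large, by increasing $C_0$. Put

$$\gamma=1-(g-2)\beta>0,\qquad \tau=\frac{\gamma}{2g},\qquad \theta=n^{-1/(2g^2)} .$$

Call $i$ and $j$ *$t$-neighbors* if $\max(|b_{ij}|,|b_{ji}|)>t$. Rows and columns of $\mathbf B$ have norm at most $K$, so each index has at most $2K^2/t^2$ such neighbors. We exclude three events.

First, some member of $U$ may have at least $g-1$ of its $\tau$-neighbors in $U$. By a union bound, this has probability at most $(2K^2/\tau^2)^{g-1}n\delta^g$.

Second, some member of $U$ may have at least $g$ of its $\theta$-neighbors in $U$. This has probability at most

$$n(2K^2/\theta^2)^g\delta^{g+1}=(2K^2)^g\,(n^{1/g}\delta)\,n\delta^g\le(2K^2)^gn\delta^g .$$

For the third event, write $\mathbf B=\mathbf P+\mathbf S$, where $\mathbf P$ retains the entries of absolute value greater than $\theta$. The absolute row and column sums of $\mathbf P$ are at most $K^2/\theta$, so $\|\mathbf S\|\le K+K^2/\theta$. Apply (2) with $\kappa=K$ and $p=2\ln n$. Since $\delta\le\theta^2$, the right side is $O(\theta\ln n)$, which is below $e^{-g}\gamma/2$ for large $n$. Markov's inequality gives

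$$P\big(\|\mathbf S_{UU}\|\ge\gamma/2\big)\le e^{-gp}=n^{-2g}\le n\delta^g .$$

Suppose that none of the three events occurs. Each row and column of $\mathbf P_{UU}$ has at most $g-1$ nonzero entries, and at most $g-2$ of them exceed $\tau$ in absolute value. Therefore

$$\|\mathbf B_{UU}\|<(g-2)\beta+(g-1)\tau+\gamma/2<1. \qquad∎$$

## 5 Adaptive selection of stable experiments

Our procedure keeps a set $R$ of variables whose rows of $\mathbf B$ are still unresolved, and intervenes on all other variables. A *stage* takes $R$, of size $n\ge1$, and an integer $q\ge2$.

- If $q\ge n$, it performs the experiment $U=\{j\}$ for each $j\in R$. This resolves all of $R$.
- If $q<n$, it draws $r=\lceil\log_q(4n^2)\rceil$ independent uniform colorings of $R$ with $q$ colors. It performs one experiment for each nonempty color class, with that class as $U$. A variable $j$ is *resolved* if its $r$ classes are all stable and intersect in $\{j\}$.

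By Lemma 1, the row of a resolved variable is known exactly.

**Lemma 3.** *There is a constant $C_1\ge2$ such that, for a model in $\mathcal M(N,\beta,K)$, a stage with $q\ge C_1n^{1/g}$ uses at most $2gq$ experiments. In expectation, at most $2gC_0n/q^{g-1}$ of them fail, and at most $n/8$ variables remain unresolved.*

*Proof.* We may assume $q<n$, so that $n\ge3$. Since $q^{2g}\ge4n^2$, we have $r\le2g$. Apply Lemma 2 to $\mathbf B_{RR}$ with $\delta=1/q$. Each of the $rq$ classes fails with probability at most

$$C_0n/q^g\le\alpha:=C_0/C_1^g .$$

This proves the first two claims.

A class $U$ satisfies $E|U|^2\le2(n/q)^2$. By the Cauchy–Schwarz inequality, the expected total size of the failed classes is at most

$$rq\cdot(n/q)\sqrt{2\alpha}\le2g\sqrt{2\alpha}\,n .$$

Choose $C_1$ so that this is at most $n/24$. The expected number of variables that share all their colors with another variable is at most $n^2/q^r\le1/4\le n/12$. The two bounds add to $n/8$. ∎

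Smaller classes are safer, but more of them are needed. We can use this freedom to exchange experiments for failures.

**Theorem 1 (Sufficiency Theorem).** *There is a constant $C$ such that, for every $M\ge CN^{1/g}$, some procedure identifies each model in $\mathcal M(N,\beta,K)$ with probability one, at cost $(M,\;CN/M^{g-1})$.*

*Proof.* Fix $m\ge C_1N^{1/g}$. Observe the passive system and set $R=V$. While $R$ is nonempty, run a stage with $q=\lceil m(|R|/N)^{1/g}\rceil$ and remove the resolved variables.

Let $n_t$ be the size of $R$ after $t$ stages, and put $y_t=(n_t/N)^{1/g}$. By Lemma 3, the next stage uses at most $4gmy_t$ experiments and has at most $2gC_0Ny_t/m^{g-1}$ failures in conditional expectation. Also $En_t\le8^{-t}N$. The procedure therefore stops almost surely, and Jensen's inequality gives

$$\sum_{t\ge0}Ey_t\le\sum_{t\ge0}8^{-t/g}=O(1).$$

The cost is $(O(m),\,O(N/m^{g-1}))$. Take $m$ to be a small constant multiple of $M$. ∎

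If only the number of experiments matters, the failures themselves can guide the choice of $q$.

**Theorem 2 (Adaptation Theorem).** *A single procedure, given neither $\beta$ nor $K$, identifies every model with $\rho(\mathbf B)<1$. Its expected number of experiments is $O(N^{1/g})$ on each class $\mathcal M(N,\beta,K)$, and $O(\log N)$ on every model for which all experiments are stable.*

*Proof.* After the passive observation, proceed in phases. A phase holds $R$ fixed and runs stages with $q=2,4,8,\dots$ until one of them leaves at most half of $R$ unresolved. The unresolved variables form the next $R$. A phase ends at the latest when $q\ge n=|R|$.

The stage with $q=2^k$ uses at most $2^k(1+k^{-1}\log_2(4n^2))$ experiments. Let $k_*$ be the least $k$ with $2^k\ge C_1n^{1/g}$, so that $\log_2(4n^2)\le2gk_*$. Since $\sum_{k\le k_*}2^k/k=O(2^{k_*}/k_*)$, the stages up to $k_*$ use $O(n^{1/g})$ experiments.

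By Lemma 3 and Markov's inequality, each stage with $k\ge k_*$ ends the phase with probability at least $3/4$. Their expected total is thus at most $\sum_{i\ge0}2g\,2^{k_*+i}4^{-i}=O(n^{1/g})$. As $n$ at least halves between phases, the first bound follows.

If no experiment can fail, a variable stays unresolved only by sharing all its colors with another. Each stage then finishes the whole procedure with probability at least $1-n^2/q^r\geq 3/4$, or with certainty if $q\ge n$. The $t$-th stage uses $O(2^t\log N)$ experiments and is reached with probability at most $4^{1-t}$. Summing gives $O(\log N)$. ∎

## 6 Optimality of the procedure

In choosing experiments, these procedures use only the record of successes and failures. A better procedure might hope to use the measured covariances to find a design like that of Proposition 1(b). We now show that this cannot improve the rates. The hard models consist of many small feedback systems, each kept stable by a weak regulator.

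**Lemma 4.** *Let $w=1/(g-1)$. Define a matrix $\mathbf H$ of order $g+1$ by*

$$h_{ij}=w\quad(i\ne j,\ \ i,j\le g),\qquad h_{g+1,1}=\epsilon,\qquad h_{1,g+1}=-\epsilon,$$

*with all other entries zero. If $K>1$ and $\epsilon>0$ is sufficiently small, then $\rho(\mathbf H)<1$, $\|\mathbf H\|<K$, and all entries are bounded by $\beta$. The submatrix on the first $g$ indices has eigenvalue $1$.*

*Proof.* We have $w\le\beta$. The leading submatrix is symmetric and nonnegative with row sums one. It thus has norm one and eigenvalue one, and $\|\mathbf H\|\le1+\epsilon$. Expansion along the last row gives

$$\det(\lambda\mathbf I-\mathbf H)=(\lambda+w)^{g-2}\big[\lambda(\lambda-1)(\lambda+w)+\epsilon^2(\lambda-1+w)\big].$$

For $g=2$ the roots are $0$ and $\pm\sqrt{1-\epsilon^2}$. For $g\ge3$ we have $w\le1/2$, so the only root on or outside the unit circle at $\epsilon=0$ is the simple root $1$. It moves to the real number $1-\epsilon^2w/(1+w)+O(\epsilon^4)$. ∎

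We call the first $g$ variables the *core* and the last one the *regulator*. An experiment *trips* a copy of $\mathbf H$ if it intervenes on the regulator and leaves the whole core passive.

**Theorem 3 (Necessity Theorem).** *Let $K>1$. There is a constant $c>0$ such that, for large $N$, every valid procedure for $\mathcal M(N,\beta,K)$ with cost $(M,F)$ satisfies the following.*

*(a) If $M\le cN$, then $F\ge cN/M^{g-1}$.*

*(b) In all cases, $M\ge cN^{1/g}$.*

*(c) If no experiment intervenes on more than $N/4$ variables, then $F\ge cN$.*

*(d) If the procedure is deterministic, then $M\ge\lfloor N/(g+1)\rfloor$.*

*Proof.* Let $L=\lfloor N/(g+1)\rfloor$. Partition the first $L(g+1)$ variables uniformly at random into $L$ ordered tuples of length $g+1$, and put a copy of $\mathbf H$ on each. Leave the other variables isolated. Set $\boldsymbol\Sigma_{\mathbf e}=\mathbf A\mathbf A^T$, so that $\boldsymbol\Sigma=\mathbf I$ for every placement. All these models belong to the class.

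*Exposing the copies.* We reveal the placement gradually. Call a variable *hidden* if it belongs to a copy that has not yet been exposed. When an experiment is requested, let $u$ and $v$ be the current numbers of passive and intervened hidden variables. While $\min(u,v)>0$, do the following.

1. Pick the hidden variable of least index on the smaller side, taking the passive side in a tie.
2. Expose the ordered tuple that contains it, and update $u$ and $v$.
3. If this copy is tripped, stop.

The result of the experiment is determined by the exposed copies. If we stopped at a tripped copy, the experiment fails. Otherwise the hidden copies are all entirely passive or all entirely intervened on, so they cause no instability. Their rows contribute to $W(U)$ the full coordinate subspace of the hidden variables in the first case, and nothing in the second. Stability and $W(U)$ are thus determined, and Lemma 1(a) applies.

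By induction, every request and every pick is a function of the procedure's random choices and the earlier exposures. Conditional on these, the remaining copies are uniformly placed on the hidden variables.

*Many exposures are needed.* Suppose that some copy is still hidden at the end. Even given the variables of every copy, its one negative coefficient has $g(g+1)\ge6$ equally likely positions. The output is then correct with probability at most $1/6$. A valid procedure therefore exposes all $L$ copies with probability at least $2/3-1/6=1/2$. In particular, the expected number of exposures is at least $L/2$.

*Many exposures in one experiment are risky.* Fix $s\ge2g$, and call an exposure *risky* if $\min(u,v)>s$ just before it. Each exposure lowers $\min(u,v)$, so an experiment has at most $s$ exposures that are not risky.

Consider a risky exposure. Put $n=u+v$, and write $(a)_k=a(a-1)\cdots(a-k+1)$. If $u\le v$, the picked variable is passive, and its copy is tripped with conditional probability

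$$\frac g{g+1}\,\frac{(u-1)_{g-1}\,v}{(n-1)_g}\ \ge\ \frac1{2(g+1)}\Big(\frac u{2n}\Big)^{g-1}.$$

If $u>v$, the picked variable is intervened on, and the probability is

$$\frac1{g+1}\,\frac{(u)_g}{(n-1)_g}\ \ge\ \frac1{4(g+1)}\Big(\frac u{2n}\Big)^{g-1}. \tag{3}$$

Both estimates use $u-g+1\ge u/2$. Since $u/n\ge s/N$, each risky exposure finds a tripped copy with conditional probability at least

$$h=\frac1{4(g+1)}\Big(\frac s{2N}\Big)^{g-1}.$$

A failed experiment exposes at most one tripped copy, and a stable one exposes none. The expected number of risky exposures is hence at most $F/h$, and

$$L/2\le sM+F/h. \tag{4}$$

(a) If $M\le L/(8g)$, take $s=L/(4M)$ in (4). This gives

$$F\ge\frac{hL}4=\frac L{16(g+1)}\Big(\frac L{8NM}\Big)^{g-1}\ge\frac{cN}{M^{g-1}} .$$

(b) A failure is an experiment, so the procedure also has cost $(M,M)$. Apply (a), and decrease $c$ if necessary.

(c) Before each of the first $\lfloor L/4\rfloor$ exposures, more than $N/2$ variables are hidden. Thus $u>N/4\ge v$ and $u\ge2g$. By (3), each of these exposures finds a tripped copy with probability at least $4^{-g}/(g+1)$. They all take place with probability at least $1/2$, so $F\ge cN$.

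(d) Now place the copies adversarially, at most one per experiment. If $\min(u,v)=0$, place none. If $u\ge g$ and $v\ge1$, place a tripped copy. In the remaining case, where $1\le u<g$, place one copy containing all $u$ passive hidden variables. As before, the result is determined by the copies already placed. After fewer than $L$ experiments, two different models remain consistent with all results. ∎

Theorems 1 and 3 together give our main result.

**Theorem 4 (Trade-off Theorem).** *Let $K>1$. The least expected number of experiments of a valid procedure for $\mathcal M(N,\beta,K)$ is $\Theta(N^{1/g})$. For $CN^{1/g}\le M\le cN$, the least $F$ for which cost $(M,F)$ is attainable is $\Theta(N/M^{g-1})$. To identify the model without any failure, with probability at least $2/3$, takes $\Theta(N^{1/(g-1)})$ expected experiments.*

*Proof.* Only the last claim remains. For the upper bound, use Theorem 1 with $M$ large enough that $F\le1/3$. For the lower bound, stop the given procedure at its first failure. It remains valid and has $F\le1$, so Theorem 3(a) applies. ∎

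The same bounds hold if an experiment fails only when $\mathbf I-\mathbf B_{UU}$ is singular, which corresponds to the weak stability of Hyttinen et al. (2012). Lemma 1 needs only invertibility, and a tripped copy makes this matrix singular.

## 7 Faithfulness and partial observations

Two features of the hard models may seem artificial. Their passive covariance is the identity, so they are unfaithful. Also, a tripped copy leaves the other copies at equilibrium, and one might measure those. Neither feature is essential.

We call a model *faithful* if, in each stable experiment, a partial correlation vanishes only when it does so for all parameter values on the same graph. By Spirtes (1995), this is the usual definition in terms of d-separation. For the dynamics we take

$$\mathbf x_U(t+1)=\mathbf B_{UU}\mathbf x_U(t)+\mathbf y,\qquad \mathbf y=\mathbf B_{UJ}\mathbf x_J+\mathbf e_U,\qquad \mathbf x_U(0)=\mathbf 0,$$

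with Gaussian disturbances and interventions.

**Proposition 2.** *If $1/\beta$ is not an integer, Theorem 3 holds even for faithful Gaussian models in which, in every unstable experiment, almost surely no passive variable converges.*

*Proof.* Here $w<\beta$. Multiply $\mathbf H$ by a number slightly greater than one, chosen so that the matrix stays stable, both size bounds hold strictly, and no principal submatrix has spectral radius exactly one. The core remains unstable.

Let $\mathbf A_\pi$ be the matrix $\mathbf I-\mathbf B$ for a placement $\pi$. Fix a matrix $\mathbf G$ near $\mathbf I$ and a positive definite $\boldsymbol\Sigma$, both independent of $\pi$. Define new models by

$$\mathbf A'_\pi=\mathbf D_\pi\mathbf A_\pi\mathbf G,\qquad \boldsymbol\Sigma'_{\mathbf e}=\mathbf A'_\pi\boldsymbol\Sigma\,(\mathbf A'_\pi)^{T},$$

where the diagonal matrix $\mathbf D_\pi$ normalizes the diagonal of $\mathbf A'_\pi$ to one.

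There are finitely many placements. For $\mathbf G$ close enough to $\mathbf I$, the new models belong to the class, distinct models remain distinct, and the stable experiments are unchanged. The row space of an experiment is now $W(U)\mathbf G$. By Lemma 1(a), its result is still determined by the exposed copies, so the proof of Theorem 3 goes through.

For each $\pi$, the map from $(\mathbf G,\boldsymbol\Sigma)$ to the new parameters is rational. Its image contains an open set, since any matrix $\mathbf A'$ with unit diagonal near $\mathbf A_\pi$ arises from $\mathbf G=\mathbf A_\pi^{-1}\mathbf A'$. We can therefore choose $(\mathbf G,\boldsymbol\Sigma)$ so that any finite list of nonzero polynomials in the parameters is nonzero for all $\pi$. We include:

- all off-diagonal entries of $\mathbf B$ and $\boldsymbol\Sigma_{\mathbf e}$;
- the numerators of all partial covariances, in all experiments, that are not identically zero;
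- for each $U$ and $j\in U$, the determinant formed by the $j$-th rows of $\mathbf B_{UU}^k$, for $0\le k<|U|$.

The last determinant is a nonzero polynomial. It equals $1$ when $|U|=1$, and otherwise equals $\pm1$ when $\mathbf B_{UU}$ is a cyclic permutation matrix.

The first two conditions make the graph complete and the model faithful. The third implies that no eigenvector of $\mathbf B_{UU}$ has a zero coordinate.

If $x_j(t)$ converges, its increments $(\mathbf B_{UU}^t\mathbf y)_j$ tend to zero. The real vectors $\mathbf y$ with this property form a subspace. In an unstable experiment the subspace is proper, because it omits the real or the imaginary part of an eigenvector with $|\lambda|\ge1$. Since $\mathbf y$ has a density, convergence has probability zero. ∎

## 8 Conclusions

The logarithmic bound for linear cyclic models depends on a guarantee about all manipulated systems. A norm bound $K\le1$ supplies that guarantee. For any $K>1$, the worst-case number of experiments is a power of $N$, although a logarithmic stable design still exists. Intervening sparingly gives no protection: by Theorem 3(c), it forces a linear number of failures.

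That manipulation can destroy an equilibrium is well known (Dash, 2005; Mooij et al., 2013; Desai et al., 2026). To our knowledge, its effect on the number of experiments has not been studied. The design results for cyclic graphs of Mokhtarian et al. (2023) and Xu and Zhang (2025) assume that every subsystem is uniquely solvable. In matrix analysis, the closest work is that of Bourgain and Tzafriri (1991) and Tropp (2008). It shows that random paving into a bounded number of parts succeeds when the entries are somewhat smaller than $1/\log N$, and can fail at that order. Lemma 2 builds on their estimates to give the polynomial rate for entries of constant size. Theorem 3 shows that adaptive access to experimental data does not improve this rate.

Our bounds concern the worst case and exact covariances, and we have not determined the best dependence of the constants on $K$. The lower bound also uses confounding to make the passive data uninformative. Whether the same exponents hold with independent disturbances remains open.
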